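# Amortized Variational Inference: When Does It Find the Global Optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized variational inference (A-VI) searches a smaller family than factorized variational inference (F-VI), so the best it can do is match F-VI's optimum. When the objective is not convex, however, F-VI itself may not find that optimum. We show that amortization can. We train the inference function with a Jacobian penalty that is gradually removed, and prove that the limiting suboptimality is a continuous function of the observation. If every observation has a well-separated optimum, A-VI is therefore right on nearly all observations or on nearly none. If, in addition, the objective is benign for some positive fraction of observations, gradient descent reaches the global optimum from any bounded initialization. Its training cost is polynomial in the accuracy and the number of variational parameters per observation, and does not depend on the size of the data set. In some such models, every method that treats observations separately needs exponentially many evaluations. Finally, for every smooth model, two extra inputs to the inference function make A-VI globally convergent.

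## 1 INTRODUCTION

Consider a simple hierarchical model, with a global variable $\theta$ and one latent variable $z_n$ per observation $x_n$,
$$p(\theta,\mathbf z,\mathbf x)=p(\theta)\prod_{n=1}^N p(z_n\mid\theta)\,p(x_n\mid z_n,\theta).$$
*Factorized variational inference* (F-VI) approximates the posterior by $q(\theta)\prod_n q(z_n;\nu_n)$ and maximizes the evidence lower bound (ELBO) over all the $\nu_n$. *Amortized variational inference* (A-VI) sets $\nu_n=f(x_n)$ and learns the *inference function* $f$ (Kingma and Welling, 2014).

Margossian and Blei (2024) proved that in these models some inference function reproduces the optimum of F-VI. They left open how amortization changes the optimization landscape. In their experiments A-VI was often faster than F-VI, and sometimes much more sensitive to the seed.

The landscape of F-VI is easy to describe. Given $q(\theta)$, it is a product of $N$ separate landscapes. If a constant fraction of these have a spurious local optimum, F-VI has exponentially many. Solving one observation correctly does not help with any other.

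We ask whether sharing an inference function removes these local optima. It does, provided $f$ is trained with a small penalty on its Jacobian, which is then sent to zero. We prove three results.

First, an inference function cannot be stationary while it is right on one region and substantially wrong on an adjacent one. The only possible failures are *traps*: choices of a critical point for every observation, whose ELBO varies continuously over the whole data space.

Second, amortization turns a local guarantee into a global one. Suppose the ELBO is well behaved *near its optimum* for all observations, and *everywhere* for a few. Then gradient descent on A-VI finds the global optimum, without being told which observations are the easy ones. This gives an exponential separation between A-VI and every method that fits each observation separately.

Third, traps can always be removed. If the inference function also receives a temperature and a reference point, A-VI converges globally for every smooth model, however multimodal.

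**Plan.** §2 sets up the objective. §3 describes its stationary points. §4 proves global convergence, gives the separation, and expands the domain of the inference function. Proofs are in Appendix A.

**Related work.** Work on the amortization gap mostly treats amortization as a source of error, to be measured (Cremer et al., 2018), proved unavoidable (O'Neill et al., 2025), or repaired by per-observation optimization (Y. Kim et al., 2018). Global guarantees for gradient-based ELBO optimization typically assume log-concavity (Domke et al., 2023; K. Kim et al., 2023).

The closest result is that of McNamara et al. (2024). They prove global convergence of amortized inference after replacing the ELBO with the forward KL-divergence, which is convex in the natural parameters. The theory of wide networks likewise relies on a loss that is convex in the output (Chizat and Bach, 2018). We keep the ELBO and its non-convexity. Holl and Thuerey (2024) observed empirically that fitting many inverse problems with one network can beat solving them separately. Jacobian penalties were used by Rifai et al. (2011), and Shu et al. (2018) advocate smooth inference functions for generalization.

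The mechanism has relatives in other fields. A deeper well invades a shallower one in scalar reaction–diffusion equations (Fife and McLeod, 1977), and a similar effect underlies spatially coupled codes (Kudekar et al., 2011; Takeuchi et al., 2012). Numerical continuation carries a solution from an easy problem to a hard one along a prescribed path (Allgower and Georg, 1990). Networks conditioned on a temperature or homotopy parameter appear in Bae et al. (2023) and Lin et al. (2023). Our proofs use the classical stress–energy identity, a decomposition in the spirit of the constancy lemma of Allard (1986), and a version of the monotonicity trick of Struwe (1988).

## 2 PRELIMINARIES

We hold $q(\theta)$ fixed; see Remark 4.4 for joint training. An observation $x$ with variational parameter $\nu\in\mathbb R^k$ contributes
$$\ell(\nu,x)=\mathbb E_{q(\theta)q(z;\nu)}\big[\log q(z;\nu)-\log p(z,x\mid\theta)\big]$$
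to the negative ELBO. Its *local gap* is
$$\gamma(\nu,x)=\ell(\nu,x)-\min_{\nu'}\ell(\nu',x).$$
Observations are drawn independently from a density $\rho$ on $\Omega\subset\mathbb R^D$, which need not be the model's marginal. We write $\mathbb E$ and $\mathbb P$ for expectation and probability under $\rho$.

**Assumption 2.1.**

(i) The set $\Omega$ is bounded, open and connected. It is convex, or has a $C^2$ boundary, or is a product of such sets. The density $\rho$ is Lipschitz and bounded away from zero.

(ii) The function $\ell$ is $C^2$ on $\mathbb R^k\times\bar\Omega$, and there are constants $M,R\ge1$ such that

- $\|\nabla^2_\nu\ell\|_{\rm op}\le M$ everywhere;
- $|\nabla_x\ell|\le M$ and $\|\nabla_x\nabla_\nu\ell\|_{\rm op}\le M$ when $|\nu|\le R$;
- $\nu\cdot\nabla_\nu\ell\ge|\nu|^2/M$ when $|\nu|\ge R$.

The assumption is in force throughout. Any $C^2$ objective whose minimizers lie in a ball satisfies (ii) after a modification outside that ball. Constants $c,C>0$ depend only on $\Omega,\rho,M,R$ and on the constants named in the hypotheses of each result. In particular, they do not depend on $k$ or $N$.

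For $f\in H^1(\Omega;\mathbb R^k)$, let $\gamma_f(x)=\gamma(f(x),x)$ and
$$\mathcal G(f)=\mathbb E\,\gamma_f,\qquad \mathcal R(f)=\tfrac12\mathbb E|\nabla f|^2,\qquad J_\lambda(f)=\mathcal G(f)+\lambda\mathcal R(f).$$
Here $0<\lambda\le1$ and $|\cdot|$ is the Euclidean or Frobenius norm. Thus $\mathcal G(f)$ is the amortization gap per observation, measured against the *global* optimum of F-VI. Up to a constant, $J_\lambda$ is the penalized negative ELBO. We track the size of the penalty through
$$\sigma=\lambda\big(1+\mathcal R(f)\big).$$

**Definition 2.2.** The function $f$ is *nearly stationary* for $\lambda$ if $|DJ_\lambda(f)[\varphi]|\le\lambda^{D+3}\|\varphi\|_{H^1}$ for all $\varphi$, where $\|\varphi\|_{H^1}^2=\mathbb E|\varphi|^2+\mathbb E|\nabla\varphi|^2$.

This definition does not refer to an architecture. Finite networks satisfy it once their output layer sees enough features.

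**Definition 2.3.** Functions $b=(b_1,\dots,b_P)$ are *features of resolution $K$* if

- they are orthonormal in $L^2(\Omega)$;
- $P$ and their $W^{1,\infty}$ norms are at most $CK^C$;
- every $u\in H^2(\Omega)$ with zero normal derivative is within $H^1$-distance $C\|u\|_{H^2}/K$ of their span.

For example, on a box one can take the cosines with frequencies up to $K$.

**Proposition 2.4.** *Let $f(x)=a\,(b(x),h(x))$, where $a$ is a matrix of output weights, $b$ has resolution $K\ge C\lambda^{-D-3}$, and $h\in H^1$ is the last hidden layer of an arbitrary network. If $\nabla_aJ_\lambda=0$, then $f$ is nearly stationary.*

*Proof.* See Appendix A.2.

## 3 THE LANDSCAPE OF A-VI

We begin with a lemma that holds for every model. It says that a stationary inference function with a small penalty nearly solves each observation's first-order condition, as F-VI does. It also says that its local gap is nearly continuous, which has no counterpart in F-VI.

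**Lemma 3.1 (continuity rule).** *Let $\lambda\le c$ and let $f$ be nearly stationary. There exist $\tilde f$ with $|\tilde f|\le R$, and $w$ with $\|w\|_{C^\alpha(\bar\Omega)}\le C$, such that*
$$\mathbb E|\gamma_f-\gamma_{\tilde f}|\le C\lambda^2,\qquad 
\mathbb E|\nabla_\nu\ell(\tilde f(x),x)|^2+\mathbb E|\gamma_{\tilde f}-w|^2\le C\sigma .$$
*The exponent $\alpha>0$ depends only on $\Omega$.*

*Proof.* See Appendix A.3.

The bound on $w$ is uniform in $\lambda$. As the penalty vanishes, $f$ may develop jumps, but its ELBO may not.

We outline the proof for $D=1$ and uniform $\rho$. Stationarity reads $\lambda f''=\nabla_\nu\ell(f,x)$. Multiplying by $f'$ gives
$$\frac{d}{dx}\Big(\gamma_f-\frac\lambda2|f'|^2\Big)=(\partial_x\gamma)(f(x),x).$$
The right side is bounded however steep $f$ is. So $\gamma_f$ differs from a Lipschitz function by the density of the penalty. In higher dimensions, an elliptic estimate replaces the integration in $x$.

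**Definition 3.2.** A *trap* is a continuous function $s:\bar\Omega\to[0,\infty)$, not identically zero, such that for every $x$ we have $s(x)=\gamma(\nu,x)$ for some critical point $\nu$ of $\ell(\cdot,x)$.

A point $x\in\bar\Omega$ is *regular* if $\ell(\cdot,x)$ has a unique minimizer and the Hessian there is positive definite. It is *easy* if, in addition, there is no other critical point. A *phase* is a connected component of the set of regular points.

**Theorem 3.3.** *Let $f_j$ be nearly stationary for $\lambda_j$, with $\sigma_j\to0$.*

1. *Along a subsequence, $\gamma_{f_j}$ converges in $L^1$ to zero or to a trap.*
2. *On each phase, a trap is either identically zero or everywhere positive. It is zero on every phase that contains an easy point.*

*Proof.* See Appendix A.4.

One easy point therefore settles its whole phase, no matter how many local optima the other observations have.

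For a quantitative version we use the Polyak–Łojasiewicz inequality
$$\gamma(\nu,x)\le\kappa\,|\nabla_\nu\ell(\nu,x)|^2. \tag{1}$$
We consider two conditions, with constants $\kappa,\gamma_0,\mu>0$.

- **(Near)** Inequality (1) holds for all $x$ and all $\nu$ with $\gamma(\nu,x)\le\gamma_0$.
- **(Few)** Inequality (1) holds for all $\nu$ when $x$ lies in some set of probability $\mu$.

By compactness, (Near) holds whenever every point of $\bar\Omega$ is regular. It does not limit the number of spurious optima or the size of their basins.

**Theorem 3.4 (all or nothing).** *Assume (Near). Every nearly stationary $f$ satisfies*
$$\mathcal G(f)\le C\sigma\qquad\text{or}\qquad \mathbb P(\gamma_f\le\gamma_0/2)\le C\sigma .$$
*The first alternative holds if (Few) holds, or if $\mathcal G(f)\le(1-\mu)\gamma_0$.*

*Proof.* See Appendix A.4.

Under (Near) and (Few), the observable quantity $\sigma$ thus controls the distance to the global optimum. Some condition beyond (Near) is needed, because traps can hold A-VI.

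**Proposition 3.5.** *Suppose $\nu^\circ:\bar\Omega\to\mathbb R^k$ is continuous and each $\nu^\circ(x)$ is a local minimizer of $\ell(\cdot,x)$ with positive definite Hessian. For small $\lambda$, $J_\lambda$ has a stationary point $f_\lambda$ that is a local minimizer in the supremum norm. Moreover $\mathcal R(f_\lambda)\le\mathcal R(\nu^\circ)<\infty$, and $f_\lambda\to\nu^\circ$ uniformly.*

*Proof.* See Appendix A.5.

## 4 GLOBAL CONVERGENCE

The results of §3 concern stationary points with a small penalty. Repeatedly halving $\lambda$ produces such points.

**Definition 4.1.** Let $\lambda_j=2^{-j}\lambda_0$. A *training run* from the initialization $f_{-1}$ is a sequence $f_0,f_1,\dots$ such that $f_j$ is nearly stationary for $\lambda_j$ and
$$J_{\lambda_j}(f_j)\le J_{\lambda_j}(f_{j-1})+\lambda_j .$$
We write $B=J_{\lambda_0}(f_{-1})+2\lambda_0$.

Each stage only requires descent to an approximate stationary point, which may be a saddle.

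**Theorem 4.2.** *Every training run has $\sum_j\sigma_j\le4B$, so Theorem 3.3 applies to it. Furthermore:*

1. *If the model has no trap, then $\mathcal G(f_j)\to0$, uniformly over runs with bounded $B$.*
2. *Assume (Near), together with either (Few) or $B\le(1-\mu)\gamma_0$. Then*
$$\mathcal G(f_j)\le 3B\,(1-c)^j .$$

*Proof.* See Appendix A.6.

The last case needs no easy observation. The initialization only has to be good *on average*, and training then corrects the observations that start in a wrong basin.

We next show that gradient descent on a finite sample produces a training run. Let $f_a=a\,b$, where $b$ has resolution $K$. Given $n$ observations, define
$$\hat J_\lambda(a)=\frac1n\sum_{i=1}^n\Big[\gamma(f_a(x_i),x_i)+\frac\lambda2|\nabla f_a(x_i)|^2\Big].$$
Its gradient involves only $\nabla_\nu\ell$. In stage $j$, we run gradient descent on $\hat J_{\lambda_j}$ until the computed gradient has norm at most $\zeta$.

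**Proposition 4.3.** *Fix a last stage $m$ and an initialization $f_a$ with $|f_a|+|\nabla f_a|\le M$, such as $a=0$. One can choose $K$, $1/\zeta$, $n/k$ and the inverse step size, all at most $C\lambda_m^{-C}$, so that the following holds with probability at least $1-\lambda_m$. The algorithm stops within $C\lambda_m^{-C}$ steps and produces stages $0,\dots,m$ of a training run. Gradient errors of norm up to $\zeta/4$ are allowed.*

*Proof.* See Appendix A.7.

Under (Near) and (Few), take $\lambda_0=1$ and $m=O(\log(1/\varepsilon))$. Gradient descent then reaches $\mathcal G(f)\le\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ steps, using $k\cdot\mathrm{poly}(1/\varepsilon)$ parameters and observations. None of these grows with $N$. Since $\mathcal G$ is a population quantity, the guarantee covers the remaining observations and held-out data.

**Remark 4.4.** If $q(\theta)$ is trained jointly and the full objective is bounded below, the same proof gives $\sum_j\sigma_j<\infty$. If Assumption 2.1, (Near) and (Few) hold uniformly in $q(\theta)$, then $\mathcal G(f_j)\le C\sigma_j\to0$. The local factors thus become globally optimal given $q(\theta)$. We make no claim about the global optimality of $q(\theta)$.

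### 4.1 EXAMPLE: AN EXPONENTIAL SEPARATION

Let $x\in(0,1)$ and $z\in\mathbb R^k$, and let $u\in\mathbb R^k$ be a unit vector. Consider the model
$$p(z,x)=\frac{e^{-U(z,x)/\tau}}{Z(x)},\qquad U(z,x)=\tfrac12|z|^2-50\big(1-|z-4xu|^2\big)_+^4 .$$
Here $\tau=\tau_0/k$ for a small absolute constant $\tau_0$. The normalizer $Z(x)$ makes $x$ uniform and does not depend on $u$. We take $q(z;\nu)=\mathcal N(\nu,\tau I)$. As $x$ grows, the dominant mode moves away from the origin in the direction $u$ and leaves a spurious mode behind.

**Theorem 4.5.** *Suppose the model is accessed through evaluations of $\log p(z,x)$ and $\nabla_z\log p(z,x)$.*

1. *For every $u$, A-VI trained by gradient descent from zero reaches a gap of $\varepsilon$ nats per observation, with probability $1-\varepsilon$, after $\mathrm{poly}(k/\varepsilon)$ evaluations in total.*
2. *Let $u$ be uniformly random. Consider any randomized algorithm that fits an observation $x$ using at most $\frac12e^{3k/8}-1$ evaluations, all at that $x$. Its expected gap is at least $k/4$ nats.*

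*Proof.* See Appendix A.8.

The second item covers black-box F-VI with any optimizer, including restarts and annealing.

### 4.2 Expanding the domain of the inference function

Margossian and Blei (2024) give the inference function more inputs so that it can represent the optimum. More inputs can also help it find the optimum.

Let $\beta$ be uniform on $(0,1)$ and let $\eta$ be uniform on the ball of radius $R$ in $\mathbb R^k$. We train $f(x,\beta,\eta)$ on
$$\ell^+(\nu;x,\beta,\eta)=\beta\,\ell(\nu,x)+\tfrac12(1-\beta)\,|\nu-\eta|^2 ,$$
penalizing the Jacobian in all three inputs. When $q(z;\nu)=\mathcal N(\nu,I)$, this is the negative ELBO along the usual annealing path from $\mathcal N(\eta,I)$ to the posterior. We write $\gamma^+$ and $\mathcal G^+$ for the corresponding gaps.

**Theorem 4.6.** *For every model satisfying Assumption 2.1, the expanded problem has no trap. Hence every training run has $\mathcal G^+(f_j)\to0$. If $\beta$ is drawn uniformly from $(1-t,1)$, the gap on the original problem satisfies*
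$$\mathbb E\,\gamma\big(f_j(x,\beta,\eta),x\big)\le\frac{\mathcal G^+(f_j)/t+2R^2t}{1-t}.$$
*This tends to zero if $t=t_j\to0$ slowly enough.*

*Proof.* See Appendix A.9.

The theorem requires neither (Near) nor (Few), and the optimal inference function may be discontinuous.

## 5 DISCUSSION

As a family of distributions, A-VI is poorer than F-VI. As an algorithm, it can be exponentially better. F-VI has to solve each observation from scratch, whereas A-VI has to be right at only one place in each phase.

The benefit comes from sharing parameters. Suppose the features can take arbitrary values and Jacobians at the $n$ observations. Then $\hat J_\lambda$ splits over observations, and every local optimum of F-VI returns. Proposition 4.3 uses a network that is large relative to the penalty but small relative to the sample.

Theorem 3.4 and Proposition 3.5 also suggest a reason for sensitivity to the seed: when a trap exists, observations succeed or fail together. The experiments of Margossian and Blei use no explicit penalty, so this explanation of them remains a conjecture.

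Our constants and our number of features are exponential in the data dimension $D$. The degree of the polynomial in $1/\varepsilon$ depends on these constants. Theorem 4.6 gives no rate, and no black-box method can be polynomial in $k$ for all models. It remains open whether the implicit regularization of stochastic gradient descent can replace the penalty.

## A MISSING PROOFS

### A.1 Notation and standard facts

Write $O_f(x)=\nabla_\nu\ell(f(x),x)$, and let $\nabla f$ be the $k\times D$ Jacobian. Let
$$\mathcal Af=-\rho^{-1}\operatorname{div}(\rho\nabla f)=-\Delta f-\nabla f\,\nabla\log\rho,$$
with Neumann boundary conditions. Then
$$DJ_\lambda(f)[\varphi]=\mathbb E[O_f\cdot\varphi+\lambda\nabla f:\nabla\varphi],$$
which is the weak form of $O_f+\lambda\mathcal Af$. Norms with respect to $\rho$ and to Lebesgue measure are equivalent.

By Assumption 2.1, all critical points of $\ell(\cdot,x)$ lie in the ball of radius $R$, and
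$$|\nabla_\nu\ell|\le C(1+|\nu|),\qquad \nu\cdot\nabla_\nu\ell\ge c|\nu|^2-C,\qquad c|\nu|^2-C\le\gamma\le C(1+|\nu|^2). \tag{2}$$
The function $\ell^*(x)=\min_\nu\ell(\nu,x)$ is Lipschitz, with $|\nabla\ell^*|\le M$ almost everywhere. Taking $\varphi=f$ in Definition 2.2 and using (2) gives $\mathbb E|f|^2\le C$. Hence
$$\mathcal G(f)\le C\quad\text{for every nearly stationary } f. \tag{3}$$

We use four standard facts.

**(F1)** For $u$ in the domain of the Neumann Laplacian, $\|u\|_{H^2}\le C(\|\Delta u\|_2+\|u\|_2)$ (Grisvard, 1985, Chapters 2–3). The estimate passes to product domains by separation of variables. Since $\nabla\log\rho$ is bounded, $\mathcal A$ has the same domain and satisfies the same estimate.

**(F2)** Let $g$ and $g_0$ be bounded, and suppose $\int\nabla w\cdot\nabla\varphi=\int(g\cdot\nabla\varphi+g_0\varphi)$ for all $\varphi\in H^1$. Then $\|w\|_{C^\alpha(\bar\Omega)}\le C(\|g\|_\infty+\|g_0\|_\infty+|\int w|)$ (Nittka, 2011).

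**(F3)** The semigroup $e^{-t\mathcal A}$ is Markov and has $\|e^{-t\mathcal A}\|_{L^1\to L^\infty}\le C(1+t^{-D/2})$ (Davies, 1989, §2.4). It is strongly continuous on $C(\bar\Omega)$ (Nittka, 2011). By positivity, its $L^q$ bounds hold for $\mathbb R^k$-valued functions with the same constants.

**(F4)** We have $\|\nabla u\|_4^4\le C\|u\|_\infty^2\|u\|_{H^2}^2$, with $C$ independent of $k$. To see this, extend $u$ to $\mathbb R^D$ with Stein's extension operator. Then write $\int|\nabla u|^4=-\int u\cdot\operatorname{div}(|\nabla u|^2\nabla u)$ and apply Cauchy–Schwarz.

### A.2 Finite networks

We prove Proposition 2.4. Let $\delta$ be the dual norm of $DJ_\lambda(f)$ and let $L=1+\|f\|_2$. The $H^1$ representative of $DJ_\lambda(f)$ is $\lambda f+u$, where $u=(I+\mathcal A)^{-1}(O_f-\lambda f)$. By (F1) and (2), $\|u\|_{H^2}\le CL$.

Choose $u_K$ in the span of $b$ with $\|u-u_K\|_{H^1}\le CL/K$. Its coefficients have norm at most $CL$. Both $f$ and $u_K$ are directions available to the output layer, so
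$$\delta^2=DJ_\lambda(f)[\lambda f+u_K]+DJ_\lambda(f)[u-u_K]\le(|a|+CL)\,|\nabla_aJ_\lambda|+C\delta L/K .$$
Therefore
$$\delta^2\le C(|a|+L)\,|\nabla_aJ_\lambda|+CL^2/K^2. \tag{4}$$
If $\nabla_aJ_\lambda=0$, then $DJ_\lambda(f)[f]=0$, so $L\le C$ by (2). Hence $\delta\le C/K$. ∎

### A.3 The continuity rule

We prove Lemma 3.1 in four steps.

**Step 1: a uniformly small residual.** Let $\mathcal T=(I+\lambda\mathcal A)^{-1}=\int_0^\infty e^{-t}e^{-\lambda t\mathcal A}\,dt$. It is a contraction on $L^2(\rho)$, and it maps $L^2$ to $H^1$ with norm at most $C\lambda^{-1/2}$. By (F3) and interpolation, it also maps $L^q$ to $L^{q'}$ with norm at most $C\lambda^{-1/2}$ when $1/q-1/q'=1/(2D)$.

Set $u_0=f$, $u_{i+1}=\mathcal T(u_i-O_{u_i})$ and $d_i=u_i-u_{i-1}$. Since $(I+\lambda\mathcal A)d_1=-DJ_\lambda(f)$, we have $\|d_1\|_{H^1}\le\lambda^{D+2}$. Each $d_{i+1}$ is $\mathcal T$ applied to a function bounded pointwise by $(1+M)|d_i|$. After $D$ applications,
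$$\|d_{D+1}\|_\infty\le C\lambda^{D/2+2}.$$
Let $\tilde f=u_{D+1}$. The residual $r=\lambda\mathcal A\tilde f+O_{\tilde f}$ equals $-d_{D+1}+O_{\tilde f}-O_{u_D}$. Thus
$$\|\tilde f-f\|_{H^1}\le C\lambda^2,\qquad \|r\|_\infty\le C\lambda^2 .$$

**Step 2: boundedness.** Test the equation for $r$ against $\varphi=(1-R/|\tilde f|)_+\tilde f$. The map $\nu\mapsto(1-R/|\nu|)_+\nu$ is the gradient of a convex function, so $\nabla\tilde f:\nabla\varphi\ge0$. Hence
$$\mathbb E\big[(1-R/|\tilde f|)_+\,\tilde f\cdot(O_{\tilde f}-r)\big]\le0 .$$
For $\lambda\le c$ we have $\|r\|_\infty<R/M$, so the integrand is positive wherever $|\tilde f|>R$. Therefore $|\tilde f|\le R$.

It follows that $\mathbb E|\gamma_f-\gamma_{\tilde f}|\le C\lambda^2$. Also $\lambda(1+\mathcal R(\tilde f))\le C\sigma$. For the rest of the proof we write $f$ for $\tilde f$ and $O$ for $O_{\tilde f}$.

**Step 3: the gradient and the stress are small.** The function $O$ is bounded and $|\nabla O|\le C(1+|\nabla f|)$. Testing the equation against $O$ gives
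$$\mathbb E|O|^2=\mathbb E[r\cdot O]-\lambda\,\mathbb E[\nabla f:\nabla O]\le C\sigma .$$
Hence $\|\lambda\mathcal Af\|_2^2\le C\sigma$, and (F1) gives $\lambda^2\|f\|_{H^2}^2\le C\sigma$. By (F4), the matrix $S=\lambda\nabla f^\top\nabla f$ satisfies
$$\|S\|_2^2\le\lambda^2\|\nabla f\|_4^4\le C\sigma. \tag{5}$$

**Step 4: the local gap is nearly Hölder.** The function $\gamma_f$ is bounded and lies in $H^1$, with
$$\nabla\gamma_f=\nabla f^\top O+g,\qquad g=(\nabla_x\ell)(f(x),x)-\nabla\ell^*(x),\qquad |g|\le2M .$$
Let $w$ solve $\int\nabla w\cdot\nabla\varphi=\int g\cdot\nabla\varphi$ for all $\varphi\in H^1$, with $\int w=\int\gamma_f$. By (F2), $\|w\|_{C^\alpha}\le C$.

Let $\psi$ be the mean-zero Neumann solution of $-\Delta\psi=\gamma_f-w$, and put $v=\nabla\psi$. By (F1), $\|\psi\|_{H^2}\le C\|\gamma_f-w\|_2$. By (F2) and (F4), $v\in L^4$. Since $O=r+\lambda\Delta f+\lambda\nabla f\,\nabla\log\rho$,
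$$\int(\gamma_f-w)^2=\int O\cdot(\nabla f\,v)=\int r\cdot(\nabla f\,v)+\int v^\top S\,\nabla\log\rho+\lambda\int\Delta f\cdot(\nabla f\,v).$$
Integrate the last term by parts, using the Neumann condition first for $f$ and then for $\psi$:
$$\lambda\int\Delta f\cdot(\nabla f\,v)=-\int S:\nabla v-\tfrac12\int v\cdot\nabla\operatorname{tr}S=-\int S:\nabla^2\psi+\tfrac12\int(\operatorname{tr}S)\,\Delta\psi .$$
Both steps are justified by density. The test functions $\nabla f\,v$ and $\operatorname{tr}S$ lie in $L^2\cap W^{1,4/3}$, while $\nabla f,\nabla\psi\in L^4$ and $\Delta f,\Delta\psi\in L^2$.

Using (5),
$$\|\gamma_f-w\|_2^2\le C\big(\|r\|_\infty\|\nabla f\|_2+\|S\|_2\big)\|\psi\|_{H^2}\le C\sqrt\sigma\,\|\gamma_f-w\|_2 .$$
Together with Step 3, this proves the lemma. ∎

### A.4 The landscape

**Proof of Theorem 3.3.** Take $\tilde f_j$ and $w_j$ from Lemma 3.1. By Arzelà–Ascoli, $w_j$ converges uniformly to a continuous function $s$ along a subsequence. Then $\gamma_{f_j}\to s$ in $L^1$.

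Along a further subsequence, $\gamma(\tilde f_j(x),x)\to s(x)$ and $\nabla_\nu\ell(\tilde f_j(x),x)\to0$ for almost every $x$. Any limit point of the bounded sequence $\tilde f_j(x)$ is then a critical point with local gap $s(x)$. By compactness, the set of $x$ having such a critical point is closed, so it is all of $\bar\Omega$. This proves item 1.

For item 2, let $x_0$ be regular. For $x$ near $x_0$, the function $\ell(\cdot,x)$ is strongly convex on a fixed ball around the minimizer of $\ell(\cdot,x_0)$. Outside that ball, $\gamma(\cdot,x)$ is bounded below by a positive constant. So near $x_0$, every critical point has local gap either zero or at least that constant. The zero set of a trap is therefore both open and closed in each phase. It contains every easy point. ∎

**Proof of Theorem 3.4.** By (3), the first alternative holds whenever $\sigma$ is bounded below by a positive constant. We may therefore assume that $\sigma$, and hence $\lambda$, is sufficiently small. Apply Lemma 3.1 and put
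$$G=\gamma_{\tilde f},\qquad Q=|O_{\tilde f}|^2+|G-w|^2,\qquad\text{so that}\quad \mathbb EQ\le C\sigma .$$

Suppose $w(x)\in[\gamma_0/4,3\gamma_0/4]$. Either $|G-w|\ge\gamma_0/8$ at $x$, or $G\in[\gamma_0/8,\gamma_0]$ and (Near) gives $|O_{\tilde f}|^2\ge\gamma_0/(8\kappa)$. In both cases $Q(x)\ge c$.

If $w$ took the value $\gamma_0/2$, it would stay in that interval on the intersection of $\Omega$ with a ball of fixed radius. Since $\Omega$ is a Lipschitz domain, this set has probability at least $c$, which would force $\sigma\ge c$. So $w$ omits the value $\gamma_0/2$. As $\Omega$ is connected, two cases remain.

*Case 1: $w<\gamma_0/2$ everywhere.* Where $G\le\gamma_0$, we have $G\le\kappa Q$. Where $G>\gamma_0$, we have $|G-w|\ge G/2$ and so $G\le4Q/\gamma_0$. Hence $\mathcal G(f)\le C\sigma$.

*Case 2: $w>\gamma_0/2$ everywhere.* Where $G\le\gamma_0/4$, we have $|G-w|\ge\gamma_0/4$. Where $\gamma_0/4\le G\le\gamma_0$, we have $|O_{\tilde f}|^2\ge\gamma_0/(4\kappa)$. Thus $\mathbb P(G\le\gamma_0)\le C\sigma$. Since $\mathbb E|\gamma_f-G|\le C\lambda^2$, the second alternative follows.

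Finally, each extra hypothesis excludes Case 2 for small $\sigma$. Under (Few), Case 2 gives $Q\ge\gamma_0/\kappa$ with probability at least $\mu-C\sigma$, contradicting $\mathbb EQ\le C\sigma$. Case 2 also gives $\mathcal G(f)\ge\gamma_0-C\sigma$, contradicting $\mathcal G(f)\le(1-\mu)\gamma_0$. ∎

### A.5 Persistence of a spurious branch

We prove Proposition 3.5. By the implicit function theorem, $\nu^\circ$ has a bounded derivative. Choose $t,\omega>0$ such that $\omega I\preceq\nabla_\nu^2\ell\preceq MI$ when $|\nu-\nu^\circ(x)|\le t$. On the ball $\|f-\nu^\circ\|_\infty\le t$, the map
$$\Phi(f)=\big(I+\tfrac\lambda M\mathcal A\big)^{-1}\big(f-O_f/M\big)$$
contracts the supremum norm by a factor $1-\omega/M$. By (F3), $\|\Phi(\nu^\circ)-\nu^\circ\|_\infty\to0$ as $\lambda\to0$. So for small $\lambda$ there is a fixed point $f_\lambda$, and $f_\lambda\to\nu^\circ$ uniformly.

The fixed point solves $\lambda\mathcal Af_\lambda+O_{f_\lambda}=0$. By convexity it minimizes $J_\lambda$ on the ball. Since $\mathcal G(f_\lambda)\ge\mathcal G(\nu^\circ)$, comparison with $\nu^\circ$ gives $\mathcal R(f_\lambda)\le\mathcal R(\nu^\circ)$. ∎

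### A.6 Training runs

We prove Theorem 4.2. Let $V_j=J_{\lambda_j}(f_j)$. Halving $\lambda$ removes half of the penalty, so
$$V_{j+1}\le V_j-\tfrac12\lambda_j\mathcal R(f_j)+\lambda_{j+1}=V_j-\tfrac12\sigma_j+\lambda_j. \tag{6}$$
Hence $0\le V_j\le B$ for all $j$, and $\sum_j\sigma_j\le2V_0+4\lambda_0\le4B$.

For item 1, fix $\varepsilon>0$. By Theorem 3.3 there is a $\delta\in(0,\varepsilon]$ such that every nearly stationary $f$ with $\sigma\le\delta$ has $\mathcal G(f)\le\varepsilon$. Some index $i\le4B/\delta$ has $\sigma_i\le\delta$, and then $V_i\le2\varepsilon$. By (6), $V_j\le V_i+\lambda_i\le3\varepsilon$ for all $j\ge i$.

For item 2, note that $\mathcal G(f_j)\le B$. Under either hypothesis, Theorem 3.4 gives $V_j\le C\sigma_j$. Then (6) yields $V_{j+1}\le(1-c)V_j+\lambda_j$, where we may take $c\le1/4$. Therefore
$$V_j\le(V_0+4\lambda_0)(1-c)^j\le3B(1-c)^j .$$
Both arguments also apply to finite initial segments of a run. ∎

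### A.7 Gradient descent on a finite sample

We prove Proposition 4.3. The function $\hat J_\lambda$ is nonnegative, and its initial value is at most $C$. Its gradient is $\Lambda$-Lipschitz with $\Lambda=CK^C$.

Take the step size $1/\Lambda$. While the computed gradient has norm above $\zeta$ and error at most $\zeta/4$, each step lowers $\hat J$ by at least $\zeta^2/(4\Lambda)$. Halving $\lambda$ never raises $\hat J$. So there are at most $C\Lambda/\zeta^2$ steps in total, and $\hat J\le C$ throughout.

We use two events.

- The empirical Gram matrix of $b$ is at least $\frac12(\inf\rho)I$. By (2), all iterates then lie in a ball $|a|\le C_0$.
- On this ball, $|\hat J_\lambda-J_\lambda|\le\zeta$ and $|\nabla_a\hat J_\lambda-\nabla_aJ_\lambda|\le\zeta$ for all $\lambda\le1$.

On the ball, the summands of $\hat J_\lambda$ and their gradients are bounded and Lipschitz in $a$, with constants $CK^C$. Apply Hoeffding's inequality to the entries of the Gram matrix, and to a net of parameters and directions in $\mathbb R^{kP}$. Both events then hold with probability $1-\lambda_m$ once $n\ge Ck\,(K/(\zeta\lambda_m))^C$.

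On these events, $J_{\lambda_j}(f_j)\le J_{\lambda_j}(f_{j-1})+2\zeta$, and $|\nabla_aJ_{\lambda_j}|\le3\zeta$ at the end of stage $j$. By (4), the squared dual norm of $DJ_{\lambda_j}(f_j)$ is at most $C(\zeta+K^{-2})$. Taking $\zeta=c\lambda_m^{2D+6}$ and $K=C\lambda_m^{-D-3}$ meets Definition 4.1. ∎

### A.8 The separation

We prove Theorem 4.5. Let $\Psi_0(y)=-(1-|y|^2)_+^4$, and let $\Psi$ be its convolution with $\mathcal N(0,\tau I)$. After multiplying the negative ELBO by $\tau$ and dropping terms that do not involve $\nu$, we have
$$\ell(\nu,x)=\tfrac12|\nu|^2+50\,\Psi(y),\qquad y=\nu-4xu .$$
A local gap $\gamma$ now corresponds to $\gamma/\tau$ nats.

The first three derivatives of $\Psi_0$ have operator norms bounded by absolute constants. So Assumption 2.1 holds with absolute constants. For small $\tau_0\le1$, the values and Hessians of $\Psi$ and $\Psi_0$ differ by at most $0.01$.

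*Condition (Near).* For $|y|\le1/4$ we have $\nabla^2\Psi_0\succeq8(1-|y|^2)^2(1-7|y|^2)I\succeq3I$, so $\ell$ is $1$-strongly convex there. For $|y|\ge1/4$,
$$\Psi(y)-\Psi(0)\ge1-(15/16)^4-0.02>0.2 .$$
Comparing with $\nu=4xu$ then gives $\gamma>50\cdot0.2-8=2$. So the minimizer and the set $\{\gamma\le1\}$ lie in $|y|<1/4$, where (1) holds with $\kappa=1/2$. This proves (Near) with $\gamma_0=1$.

*Condition (Few).* The function $\Psi$ is radial and nondecreasing in $|y|$, since Gaussian convolution preserves these properties. Thus $y\cdot\nabla\Psi\ge0$, which gives $|\nabla_\nu\ell|\ge|y|-4x$. For $x\le1/32$ and $|y|\ge1/4$, it follows that $|\nabla_\nu\ell|\ge|y|/2$, while $\gamma\le C|y|^2$. So (Few) holds with $\mu=1/32$ and an absolute $\kappa$.

*Item 1.* Apply Theorem 4.2 and Proposition 4.3 with cosine features and target gap $\tau\varepsilon$. The required gradient is $\nabla_\nu\ell=\nu+\mathbb E_{z\sim q}[\nabla_zU(z,x)-z]$. The integrand is bounded by an absolute constant. Polynomially many Monte Carlo draws therefore give the required accuracy at every step, with the stated probability.

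*Item 2.* Fix $x\ge1/2$. An evaluation at $z$ agrees with that for $U=\frac12|z|^2$ unless $|z-4xu|<1$. This requires $z\cdot u\ge\frac{\sqrt3}{2}|z|>0$. For fixed $z$, that event has probability at most $e^{-3k/8}$ (Ball, 1997, Lemma 2.2). An output $\nu$ with $\gamma\le1$ must satisfy the same inequality.

Run the algorithm on the answers for $U=\frac12|z|^2$. Its queries and output are then independent of $u$. By a union bound, with probability at least $1/2$ none of them satisfies the inequality. On that event the true run is identical and ends with $\gamma>1$. Since $\mathbb P(x\ge1/2)=1/2$, the expected gap is at least $1/(4\tau)\ge k/4$ nats. ∎

### A.9 The expanded problem has no trap

We prove Theorem 4.6. The expanded problem satisfies Assumption 2.1 with radius $2R$ and a larger $M$. Its minimizers have norm at most $R$, because $\nu\cdot\nabla_\nu\ell^+>0$ when $|\nu|>R$.

Fix $y=(x,\beta,\eta)$ with $\beta<1$, and let $\nu^*$ be any minimizer of $\ell^+(\cdot\,;y)$. For $v\in[0,1]$, define
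$$y_v=\Big(x,\ v\beta,\ \frac{v(1-\beta)\eta+(1-v)\nu^*}{1-v\beta}\Big).$$
The last component is a convex combination of $\eta$ and $\nu^*$. So $y_v$ is a continuous path in the closed expanded domain, with $y_1=y$. Expanding the squares shows that
$$\ell^+(\nu;y_v)=v\,\ell^+(\nu;y)+\tfrac12(1-v)\,|\nu-\nu^*|^2+\text{const}.$$
Both terms are minimized at $\nu^*$. For $v<1$, the minimizer is therefore unique and the Hessian there is at least $(1-v)I$. So the points $y_v$ with $v<1$ lie in a single phase. This phase contains $y_0$, which is easy because $\ell^+(\cdot\,;y_0)$ is a strictly convex quadratic.

By Theorem 3.3, a trap vanishes at $y_v$ for all $v<1$, and by continuity it vanishes at $y$. Such points $y$ are dense, so no trap exists. Theorem 4.2 now gives $\mathcal G^+(f_j)\to0$.

Finally, comparing $\nu$ with a minimizer of $\ell(\cdot,x)$ gives
$$\beta\,\gamma(\nu,x)\le\gamma^+(\nu;x,\beta,\eta)+2R^2(1-\beta).$$
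The event $\beta>1-t$ has probability $t$. Averaging over it gives the stated bound. ∎
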